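# Commitment without Oblivious Transfer in the Bounded Storage Model with Errors

Claude

*Autonomous unpublished manuscript*

**Exact thresholds when the memory bound is on the holder of the source**

**Abstract.** In the bounded storage model with errors, Alice receives an $n$-bit string of min-entropy $\alpha n$. Bob receives a copy with up to $\delta n$ errors, which a dishonest party may place after seeing the string. Dowsley, Lacerda and Nascimento conjectured that at some noise levels exactly one of commitment and oblivious transfer is possible. We prove the conjecture, and determine both thresholds, when a dishonest Alice stores $\gamma n$ bits, an honest Alice stores $o(n)$ bits, and Bob's memory is unrestricted. For $0<\delta<1/4$, the threshold for commitment by Alice is $\alpha-\gamma=h(2\delta)$. The threshold for oblivious transfer is $\alpha-\gamma=\Gamma(\delta)$, for an explicit function $\Gamma(\delta)>h(2\delta)$. In particular, for a uniform string and $(3-\sqrt5)/4\le\delta<1/4$, commitment withstands linear storage while oblivious transfer is impossible for every $\gamma>0$. The matching protocols are efficient and store $\widetilde O(\sqrt n)$ bits.

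## I. Introduction

A *commitment scheme* lets Alice fix a value now and disclose it to Bob later. It must be *hiding*, so that Bob learns nothing in the meantime, and *binding*, so that Alice cannot disclose a different value.

In *oblivious transfer* (OT), a sender holds two strings and a receiver obtains the one of its choice. The sender must not learn the choice, and the receiver must not learn the other string. OT is complete for two-party computation [1], so it yields commitment.

Neither primitive can be obtained with unconditional security from noiseless communication alone. Under computational assumptions they appear to differ: commitment follows from pseudorandom generators [2], whereas OT faces a black-box barrier [3]. Under physical assumptions they tend to stand or fall together. Noisy channels give both [4]. The usual impossibility argument, as for unfair noisy channels [5], simulates the resource by a noiseless protocol and therefore excludes both.

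This paper shows that the two primitives come apart when memory is bounded and the public string is received with errors.

### A. The Bounded Storage Model

In Maurer's model [6] a long random string is broadcast, and the adversary can retain only part of it. Without errors, OT [7], [8], [9] and commitment [10] are possible whenever the adversary's storage rate is below the entropy rate of the string. Honest storage of roughly $\sqrt n$ bits suffices, and this much is needed even for key agreement [11]. A streaming variant keeps the memory bound in force during the conversation [12]. Here, as in the original model, the bound applies only when the broadcast ends.

Ding [13] introduced errors into the model in the context of key extension. Dowsley, Lacerda and Nascimento [14] gave the first commitment and OT protocols with errors. In their model Alice's string $X$ has min-entropy $\alpha n$, Bob's string differs from it in at most $\delta n$ adversarially chosen positions, and one of the two parties is limited to $\gamma n$ bits.

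Their commitment schemes tolerate more noise than their OT protocol. They conjectured that such a gap is inherent, on the grounds that OT needs error correction while commitment needs only a test of closeness. They proved no impossibility result, and we know of no later publication that settles the question.

### B. Our contribution

We consider the case where the memory bound is on Alice, which is the setting of [14, Section IV-C]. Let $h$ be the binary entropy function, and define

$$\Gamma(\delta,\kappa)=\max\Big\{\lambda h(p)+(1-\lambda)h(q)\ :\ \lambda p\le\delta,\ \ (1-\lambda)q(1-q)\le\kappa\Big\},\tag{1}$$

where $\lambda\in[0,1]$ and $p,q\in[0,1/2]$. Put $\Gamma(\delta)=\Gamma\big(\delta,\delta(1-\delta)\big)$.

**Theorem I.1.** *Fix $0<\gamma<\alpha\le1$ and $0<\delta<1/4$. Suppose that a dishonest Alice stores at most $\gamma n$ bits, that a dishonest Bob is unrestricted, and that a dishonest party places the errors with knowledge of $X$.*

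1. *If $\alpha-\gamma>h(2\delta)$, Alice can commit to a bit. If $\alpha-\gamma<h(2\delta)$, every protocol for this task has error at least $1/4-o(1)$.*
2. *If $\alpha-\gamma>\Gamma(\delta)$, there is an OT protocol from Bob to Alice. If $\alpha-\gamma<\Gamma(\delta)$, every OT protocol, in either direction, in which honest Alice stores $o(n)$ bits has error at least $1/36-o(1)$.*
3. *$\Gamma(\delta)>h(2\delta)$. Moreover, for all such $\alpha,\gamma$ there is an interval of noise levels on which $h(2\delta)<\alpha-\gamma<\Gamma(\delta)$.*

*For any $\ell\to\infty$ with $\ell=o(\sqrt n)$, the protocols run in polynomial time, store $O(\ell\sqrt n)$ bits and have error $2^{-\Omega(\ell)}$.*

On the interval in part 3, commitment is possible and OT is not, which proves the conjecture. Part 1 also corrects the range stated for this setting in [14]; see Remark VII.3.

The reason for the gap is easiest to see for a uniform source. A dishonest Alice overwrites a $2\delta$ fraction of Bob's bits with values fixed in advance, and about half of these become errors. She then sees Bob's string through an erasure channel. An honest Alice with unlimited memory would see it through a binary symmetric channel with crossover probability $\delta$.

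- To forge an opening she must *produce* a string close to Bob's. This requires $2\delta\ge1-2\delta$.
- To break OT she need only *decode* what the holder of such a string could decode. For this it should suffice that her channel is less noisy in the sense of Körner and Marton [15], that is, $2\delta\ge(1-2\delta)^2$.

The relevant comparison of symmetric channels is due to Roozbehani and Polyanskiy [16]. The less noisy order was applied to key agreement by Gohari, Günlü and Kramer [17], and by Pauwels, Gisin and Renner [18] in their proof that bound information exists.

These comparisons concern memoryless channels. They do not apply here, because honest Alice may store an arbitrary function of her whole string and then talk about it. Our main tool (Lemmas VII.4 and VII.5) is a comparison that survives such conditioning. It extends the square root of Alice's storage map to a multilinear polynomial and matches three moments, as in the invariance principle [19]. In our case the matching is exact.

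The protocols use known ingredients: interactive hashing as in [7], [10], [14], and deliberately added noise as in wiretap coding [20].

### C. Overview

Section II collects tools and Section III defines the model. Section IV bounds what a dishonest Alice can predict. Sections V and VI give the protocols, and Section VII proves the impossibility results. Theorem I.1 is the union of Lemma II.1 and Theorems V.1, VI.1, VII.2 and VII.6.

## II. Preliminaries

Source symbols are written as $\pm1$, and logarithms are in base 2. We write $\mathsf{HD}$ for Hamming distance, $\|P-P'\|$ for statistical distance, and $y^I$ for the entries of $y$ at the positions $I$. The min-entropy of $X$ is $H_\infty(X)=-\log\max_x\Pr[X=x]$. For $z\in[-1,1]^n$,

$$\pi_z(y)=\prod_{i=1}^n\frac{1+z_iy_i}{2}$$

is the product distribution on $\{\pm1\}^n$ with mean $z$.

### A. The Threshold Function

For $|x|\le1$ let

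$$C(x)=1-h\Big(\frac{1-x}{2}\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)},\qquad\text{so that}\qquad\frac{x^2}{2\ln2}\le C(x)\le\frac{x^2+x^4}{2\ln2}.\tag{2}$$

The series is convex in $x^2$. Since $(1-2q)^2=1-4q(1-q)$, it follows that $h(q)$ is a concave function of $q(1-q)$.

By compactness the maximum in (1) is attained, and $\Gamma(\delta,\kappa')\to\Gamma(\delta,\kappa)$ as $\kappa'\downarrow\kappa$.

**Lemma II.1.** *Part 3 of Theorem I.1 holds. Furthermore, $\Gamma(\delta)=1$ for $(3-\sqrt5)/4\le\delta<1/4$.*

*Proof.* Let $0<\delta<\mu<1/2$ satisfy

$$(\mu-\delta)(1-\mu)<\delta(1-\delta).\tag{3}$$

Take $\lambda=\delta/\mu$, $p=\mu$, and $q$ slightly larger than $\mu$. This point is feasible, so $\Gamma(\delta)>h(\mu)$.

Inequality (3) holds when $\mu=2\delta$, which gives $\Gamma(\delta)>h(2\delta)$. Now fix $\mu$ with $h(\mu)=\alpha-\gamma$. Then (3) holds for all $\delta$ slightly below $\mu/2$, and these $\delta$ form the required interval.

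For the last claim take $\lambda=2\delta$ and $p=q=1/2$. This point is feasible when $(1-2\delta)^2\le2\delta$, which holds in the stated range. ∎

### B. Hashing and Error Correction

**Lemma II.2** (Interactive hashing [21], [22]). *There is an efficient protocol in which Alice inputs a binary string $w$ of any agreed length, and whose transcript determines two distinct strings $w_0,w_1$, with the following properties.*

1. *If Alice is honest, then $w=w_d$ for some bit $d$. If moreover $w$ is uniform, then $d$ is uniform given the view of any Bob.*
2. *If Bob is honest and $\mathcal B$ is a set of strings of density $\beta$ fixed in advance, then $\Pr[w_0,w_1\in\mathcal B]=O(\beta)$ for every Alice.*

**Lemma II.3** (Leftover hashing [23]). *Suppose that $V$ cannot be guessed from $E$ with probability above $\zeta$. Let $G$ be drawn from a 2-universal family with $s$-bit outputs. Then $G(V)$ is $\sqrt{2^s\zeta}$-close to uniform jointly with $(G,E)$.*

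**Lemma II.4** (Concatenated codes [24]). *Fix $\delta'<1/2$ and $\xi>0$. For large $\ell$ there is a linear map $\mathsf{Syn}$ from $\ell$ bits to at most $(h(\delta')+\xi)\ell$ bits with the following property. A vector of i.i.d. bits, each equal to 1 with probability at most $\delta'$, can be recovered from its image in polynomial time, except with probability $2^{-\Omega(\ell)}$.*

One decoder serves all error rates up to $\delta'$, because the event that a wrong inner codeword is at least as close as the right one is monotone in the error pattern.

### C. Miscellaneous

We use Azuma's inequality in the following form. A sum of $\ell$ bounded adapted terms is within $\xi\ell$ of the sum of their conditional means, except with probability $2^{-\Omega(\ell)}$, for each constant $\xi>0$.

**Lemma II.5** (Marton [25]). *If $X'\in\{\pm1\}^n$ has entropy at least $n-D$, it can be coupled with a uniform $X$ so that $\mathbb E\,\mathsf{HD}(X,X')\le\sqrt{nD}$.*

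The next lemma is the standard cut-and-paste property [26].

**Lemma II.6.** *Suppose that two parties have states that are independent given $J$, and run a protocol with private coins on input bits $a,b$. Let $T$ be the transcript and $P_{ab}$ the law of $(J,T)$.*

1. *Given $(J,T)$, their final states are independent, and the conditional law of each does not depend on the other party's input.*
2. *If $\|P_{00}-P_{11}\|\ge1-2\varepsilon$, then $\|P_{01}-P_{10}\|\ge1-2\sqrt\varepsilon$.*

*Proof.* Given $J$, the probability of a transcript together with two final states is a product of one factor for each party. This gives part 1, and also $P_{00}P_{11}=P_{01}P_{10}$ pointwise. The two pairs therefore have the same coefficient $F=\sum\sqrt{PP'}$. Part 2 follows from $1-F\le\|P-P'\|\le\sqrt{1-F^2}$. ∎

## III. Security Model

### A. Bounded Storage Model

The constants $\alpha,\gamma,\delta$ are as in Theorem I.1, and $n\to\infty$. A pair $(X,Y)$ of random strings in $\{\pm1\}^n$ is *admissible* if $H_\infty(X)\ge\alpha n$ and $\mathsf{HD}(X,Y)\le\delta n$ always.

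**Transmission Phase:** Alice receives $X$ and Bob receives $Y$. An honest party applies a randomized map to its string and keeps only the result, whose length is its *storage*. Honest Alice's state is denoted by $U$.

Correctness is required for every admissible pair, and a dishonest party may choose the pair. Thus it places the errors after seeing $X$. This is how we formalize the adversary's complete control over the errors in [14].

A dishonest Bob keeps both $X$ and $Y$. A dishonest Alice keeps a string $W$ of at most $\gamma n$ bits, jointly distributed with $(X,Y)$ in any way she likes.

After this phase the parties receive their inputs and talk over a noiseless channel. From then on, no bound on memory or time applies to a dishonest party.

### B. Secure Commitment

A protocol in which Alice commits to a bit $v$ has *error* at most $\varepsilon$ if it has the following properties.

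1. *Correctness:* an honest opening is accepted with probability at least $1-\varepsilon$.
2. *Hiding:* for every dishonest Bob, the views of the commit phase for $v=0$ and $v=1$ are $\varepsilon$-close.
3. *Binding:* for every behavior of Alice up to the end of the commit phase, her best probabilities $p_0,p_1$ of opening 0 and 1 satisfy $p_0+p_1\le1+\varepsilon$.

### C. Secure Oblivious Transfer

The sender has inputs $s_0,s_1$ and the receiver has a bit $c$. As in [9], [14], the *setup phase* is everything that precedes the sender's first use of its inputs. The protocol has error at most $\varepsilon$ if it has the following properties.

1. *Correctness:* with honest parties, the output is $s_c$ with probability at least $1-\varepsilon$.
2. *Security for the receiver:* for every dishonest sender, the views for $c=0$ and $c=1$ are $\varepsilon$-close.
3. *Security for the sender:* for every dishonest receiver there is a random bit $c^*$, fixed by the end of the setup, such that replacing $s_{1-c^*}$ by zero changes the joint law of $c^*$ and the view by at most $\varepsilon$.

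The impossibility proof uses only one consequence of property 3: if $s_0,s_1$ are uniform bits, a dishonest receiver guesses both with probability at most $1/2+\varepsilon$.

## IV. Sampling from a Tampered Source

Alice can predict Bob's string better than her own, because she may spend the errors on that purpose. We bound her prediction in two norms. The first governs commitment and the second governs OT.

**Lemma IV.1.** *Suppose that $H(X)\ge\sigma n$ and that $\mathsf{HD}(X,Y)\le\delta n$ always. Let $\nu=\mathbb EY$.*

1. *If $0\le f\le1/2-\delta$ and $\sigma>h(\delta+f)$, then $\frac1n\sum_i|\nu_i|<1-2f$.*
2. *If $\sigma>\Gamma(\delta,\kappa)$, then $\frac1n\sum_i\nu_i^2<1-4\kappa$.*

*Proof.* Put $e_i=(1-|\mathbb EX_i|)/2$, $f_i=(1-|\nu_i|)/2$ and $d_i=\Pr[X_i\ne Y_i]$. Then

$$e_i\le f_i+d_i,\qquad\frac1n\sum_id_i\le\delta,\qquad\sigma\le\frac1n\sum_ih(e_i).$$

If the conclusion of part 1 fails, the $f_i$ average at most $f$. Concavity of $h$ then gives $\sigma\le h(\delta+f)$.

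If the conclusion of part 2 fails, the numbers $f_i(1-f_i)=(1-\nu_i^2)/4$ average at most $\kappa$. Put $\lambda_i=1-f_i/e_i$ if $e_i>f_i$, and $\lambda_i=0$ otherwise. In both cases

$$\lambda_ie_i\le d_i,\qquad(1-\lambda_i)e_i(1-e_i)\le f_i(1-f_i).$$

Let $\lambda$ be the average of the $\lambda_i$, and let $p$ be the mean of the $e_i$ with weights $\lambda_i$. Choose $q\le1/2$ so that $q(1-q)$ is the mean of the $e_i(1-e_i)$ with weights $1-\lambda_i$. A mean of total weight zero is taken to be zero.

The point $(\lambda,p,q)$ is feasible in (1). Since $h(e)$ is concave both in $e$ and in $e(1-e)$,

$$\sigma\le\frac1n\sum_i\big(\lambda_ih(e_i)+(1-\lambda_i)h(e_i)\big)\le\lambda h(p)+(1-\lambda)h(q)\le\Gamma(\delta,\kappa).\qquad∎$$

From now on $\ell\to\infty$ and $\ell=o(\sqrt n)$. The next lemma passes to a random sample by exposing one position at a time, in the manner of [27].

**Lemma IV.2.** *Let $(X,Y)$ be admissible, and let $W$ be any jointly distributed string of $\gamma n+o(n)$ bits. Let $I=(i_1,\dots,i_\ell)$ be uniform in $[n]^\ell$ and independent of $(X,Y,W)$.*

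1. *If $\alpha-\gamma>h(2\delta)$, there is $\xi>0$ such that every function of $(W,I)$ lies within distance $(\delta+\xi)\ell$ of $Y^I$ with probability at most $2^{-\Omega(\ell)}$.*
2. *If $\alpha-\gamma>\Gamma(\delta)$, there are $\theta\in(0,1)$ and $\xi>0$ such that the following holds. Obtain $V$ by flipping each entry of $Y^I$ independently with probability $(1-\theta)/2$, and put $\delta'=(1-\theta(1-2\delta))/2$. If $S$ is any function with at most $(h(\delta')+\xi)\ell$ output bits, then $V$ can be guessed from $(W,I,S(V))$ with probability at most $2^{-\Omega(\ell)}$.*

*All constants depend only on $\alpha,\gamma,\delta$.*

*Proof.* In part 1 put $\theta=1$ and $V=Y^I$. In both parts let

$$\mathcal H_t=(W,i_{<t},V_{<t}),\qquad\nu^t=\mathbb E[Y\mid\mathcal H_t].$$

Each $\mathcal H_t$ takes at most $2^{\gamma n+o(n)}$ values. Fix $\eta>0$. Except with probability $2^{-\Omega(n)}$, every $\mathcal H_t$ takes a value of probability at least $2^{-(\gamma+\eta)n}$. Conditioned on such a value, Lemma IV.1 applies to $\nu^t$ with $\sigma=\alpha-\gamma-\eta$.

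The positions $i_t,\dots,i_\ell$ are independent of $(Y,\mathcal H_t)$, so

$$\mathbb E[V_t\mid W,I,V_{<t}]=\theta\,\nu^t_{i_t}.\tag{4}$$

The estimates below hold except with probability $2^{-\Omega(\ell)}$.

*Part 1.* Choose $\xi,\eta$ with $2\delta+3\xi\le1/2$ and $\sigma>h(2\delta+3\xi)$. Then $\frac1n\sum_i|\nu^t_i|\le1-2\delta-6\xi$. Azuma's inequality for the filtration $\mathcal H_t$ gives

$$\sum_t|\nu^t_{i_t}|\le(1-2\delta-5\xi)\ell.$$

Let $\widehat V\in\{\pm1\}^\ell$ be a function of $(W,I)$. By (4) and Azuma's inequality, now with all of $I$ revealed at the start, $\sum_t\widehat V_t(V_t-\nu^t_{i_t})\le\xi\ell$. Hence $\sum_t\widehat V_tV_t\le(1-2\delta-4\xi)\ell$, that is, $\mathsf{HD}(\widehat V,V)\ge(\delta+2\xi)\ell$.

*Part 2.* Write $\rho=1-2\delta$. Choose $\eta<1$ with $\sigma>\Gamma(\delta,\delta(1-\delta)+\eta)$. Then $\frac1n\sum_i(\nu_i^t)^2\le\rho^2-4\eta$. Put $\theta=\sqrt\eta$ and $\xi=\eta^2/(2\ln2)$. By (2),

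$$\frac1n\sum_iC(\theta\nu_i^t)\le\frac{\theta^2(\rho^2-4\eta)+\theta^4}{2\ln2}\le C(\theta\rho)-3\xi.$$

By (4),

$$-\log P(V\mid W,I)=\sum_t-\log\frac{1+\theta\nu^t_{i_t}V_t}{2}.$$

The terms are bounded because $\theta<1$. Given $\mathcal H_t$, term $t$ has mean $1-\frac1n\sum_iC(\theta\nu^t_i)\ge h(\delta')+3\xi$. Azuma's inequality gives $P(V\mid W,I)\le2^{-(h(\delta')+2\xi)\ell}$.

For each $(W,I)$, a deterministic guesser has at most $2^{(h(\delta')+\xi)\ell}$ possible outputs. Outside the exceptional event it therefore succeeds with probability at most $2^{-\xi\ell}$. ∎

## V. Commitment Protocol

Arrange the positions in an array with $k$ rows, where $k=\Theta(\sqrt n)$ is a power of two. If necessary, pad both strings with fewer than $k$ ones. This changes the rates by $o(1)$, which is harmless since our hypotheses are strict inequalities.

A tuple $w$ of $\ell$ rows and a tuple $b$ of $\ell$ columns determine $\ell$ positions $I(w,b)$. The $t$-th position is where the $t$-th row meets the $t$-th column. If $w$ and $b$ are independent and uniform, then $I(w,b)$ is uniform.

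Assume $\alpha-\gamma>h(2\delta)$ and take $\xi$ from Lemma IV.2(1). The scheme is that of [10], [14], with a simpler way of finding common positions.

**Transmission phase:**

1. Alice picks a uniform $w$ and stores it with those rows of $x$.
2. Bob picks a uniform $b$ and stores it with those columns of $y$.

**Commit phase:**

1. The parties interactively hash $w$ and obtain $w_0,w_1$, where $w_d=w$.
2. Alice sends $e=v\oplus d$.

**Open phase:**

1. Alice sends $v$ and the contents of her rows.
2. Bob sets $d=e\oplus v$ and reads entry $b_t$ of the $t$-th row, for each $t$. He accepts if the result is within distance $(\delta+\xi)\ell$ of $y^{I(w_d,b)}$.

**Theorem V.1.** *If $\alpha-\gamma>h(2\delta)$, the protocol is perfectly hiding and has error $2^{-\Omega(\ell)}$.*

*Proof.* **Correctness:** The tested positions are independent and uniform. Each is an error with probability at most $\delta$, so Hoeffding's inequality applies.

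**Hiding:** The tuple $w$ is uniform and independent of $(X,Y)$. By Lemma II.2, $d$ is uniform given Bob's view of the hashing, so $e$ reveals nothing about $v$.

**Binding:** For a stored value $W$ and a row tuple $w'$, let $\beta(W,w')$ be the largest probability, conditioned on $W$, that a function of $b$ lies within distance $(\delta+\xi)\ell$ of $Y^{I(w',b)}$. Lemma IV.2(1) gives $\mathbb E\beta\le\zeta^2$ for uniform $w'$, where $\zeta=2^{-\Omega(\ell)}$.

The set $\mathcal B_W=\{w':\beta(W,w')>\zeta\}$ therefore has expected density at most $\zeta$. It is fixed before the hashing begins. By Lemma II.2, some output $w_i$ lies outside it, except with probability $O(\zeta)$.

Given $W$, Alice's view of the commit phase is independent of $(Y,b)$. So she can open $e\oplus i$ with conditional probability at most $\zeta$. Hence $p_0+p_1\le1+O(\zeta)$. ∎

## VI. Oblivious Transfer Protocol

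Bob is the sender. Two features are needed to reach the threshold. First, Bob adds noise to his samples, so that only the Euclidean norm of Alice's prediction matters. Second, he uses independent columns for his two inputs, so that correcting one sample costs almost no entropy in the other.

Assume $\alpha-\gamma>\Gamma(\delta)$. Take $\theta,\xi,\delta'$ from Lemma IV.2(2), and write its bound on the guessing probability as $\zeta^2$. Take $\mathsf{Syn}$ from Lemma II.4, identifying signs with bits. The inputs and the hash values have $\lfloor\frac12\log(1/\zeta)\rfloor=\Omega(\ell)$ bits.

**Transmission phase:**

1. Alice picks a uniform $w$ and stores it with those rows of $x$.
2. Bob picks independent uniform column tuples $b^0,b^1$ and stores them with those columns of $y$.

**Setup phase:**

1. The parties interactively hash $w$ and obtain $w_0,w_1$, where $w_d=w$.
2. Alice sends $e=c\oplus d$.

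**Transfer phase:**

1. For $i=0,1$, Bob flips each entry of $y^{I(w_i,b^i)}$ independently with probability $(1-\theta)/2$ and calls the result $V_i$. He picks a 2-universal $G_i$ and sends
$$b^i,\quad\mathsf{Syn}(V_i),\quad G_i,\quad s_{i\oplus e}\oplus G_i(V_i).$$
2. Alice recovers $V_d$ from $x^{I(w,b^d)}$ and $\mathsf{Syn}(V_d)$, and unmasks $s_c$.

**Theorem VI.1.** *If $\alpha-\gamma>\Gamma(\delta)$, the protocol is perfectly secure for Alice and has error $2^{-\Omega(\ell)}$.*

*Proof.* **Correctness:** Given $(x,y)$, the disagreements between $x^{I(w,b^d)}$ and $V_d$ are i.i.d. with probability at most $\delta'$. By linearity Alice knows their syndrome, and Lemma II.4 applies.

**Security for Alice:** This is the hiding argument of Theorem V.1, with $c$ in place of $v$.

**Security for Bob:** Let $W_i$ consist of $W$, the tuple $b^{1-i}$, and the entire contents of those columns of $Y$. It has $\gamma n+o(n)$ bits, and $b^i$ is independent of $(X,Y,W_i)$.

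For a row tuple $w'$, let $V$ be the noisy version of $Y^{I(w',b^i)}$. Let $\beta(W,w')$ be the best probability, conditioned on $W$, of guessing $V$ from $(W_i,b^i,\mathsf{Syn}(V))$. By symmetry it does not depend on $i$.

Lemma IV.2(2) gives $\mathbb E\beta\le\zeta^2$ for uniform $w'$. As in Theorem V.1, except with probability $O(\zeta)$ there is an $i$ with $\beta(W,w_i)\le\zeta$. Put $c^*=1\oplus i\oplus e$.

Condition on $W$ and on Alice's view of the setup. Given $W$, that view is independent of $(Y,b^0,b^1)$. By Lemma II.3, $G_i(V_i)$ is $\zeta^{1/4}$-close to uniform jointly with $(G_i,W_i,b^i,\mathsf{Syn}(V_i))$. Everything Bob sends for the index $1-i$ can be generated from $W_i$, $s_{c^*}$ and fresh coins. So replacing $s_{1-c^*}$ by zero changes the joint law of $c^*$ and the view by $O(\zeta^{1/4})$. ∎

## VII. Impossibility Results

Our attacks are probability distributions over dishonest strategies. This suffices, since a bound on the success of every strategy also bounds the average.

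### A. Placing the Errors

The following lemma lets Alice arrange that Bob's string has law $\pi_Z$ for a vector $Z$ that she knows.

**Lemma VII.1.** *Let $(A,B)\in[-1,1]^2$ have a fixed, finitely supported law that is invariant under negation, with*

$$\mathbb E\,h\Big(\frac{1-A}2\Big)>\alpha-\gamma,\qquad\frac{\mathbb E|A-B|}{2}<\delta.$$

*Let $Q$ be the law of $B$, and let $P_Z$ be a distribution with $P_Z\le2^{o(n)}Q^n$ pointwise. Then there is a distribution over dishonest Alices, each of whom computes a vector $Z$ from her stored string, for which the averaged law of $(Z,Y)$ is $o(1)$-close to $P_Z(z)\pi_z(y)$.*

*Proof.* **A joint distribution.** Let $R$ be the law of $(A,B)$. Draw $Z\sim P_Z$, and draw each $M_i$ independently from the law of $A$ given $B=Z_i$. The pair $L=(M,Z)$ has a law $P\le2^{o(n)}R^n$.

Given $L$, draw independent pairs of signs $(X'_i,Y_i)$ with means $M_i,Z_i$ and with $\Pr[X_i'\ne Y_i]=|M_i-Z_i|/2$.

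Suppose for a moment that $L$ had law $R^n$. Then $X'$ would be uniform. By Hoeffding's inequality, for a small constant $\eta\in(0,\gamma/3)$,

$$\mathsf{HD}(X',Y)\le(\delta-\eta)n,\qquad\pi_M(X')\le2^{-(\alpha-\gamma+3\eta)n}\tag{5}$$

would fail with probability $2^{-\Omega(n)}$. Under the actual law, therefore, (5) holds with probability $1-o(1)$, and $H_\infty(X')\ge n-o(n)$.

Use Lemma II.5 to generate from $X'$ a uniform string $X$ with $\mathbb E\,\mathsf{HD}(X,X')=o(n)$. Then $\mathsf{HD}(X,Y)\le\delta n$ with probability $1-o(1)$.

**A short description of $L$.** We use rejection sampling, as in [28]. With probability at least $1-1/n$ we have $P_{X'}(X')\ge2^{-n}/n$. So with probability $1-o(1)$,

$$\frac{P(L\mid X')}{P(L)}=\frac{\pi_M(X')}{P_{X'}(X')}\le N:=n\,2^{(1-\alpha+\gamma-3\eta)n}.\tag{6}$$

Let $\omega$ be a list of $\lceil nN\rceil$ independent samples from $P$, independent of $X$. On seeing the uniform string $X$, Alice draws $X'$ from the coupling and scans the list. She rejects any entry whose ratio in (6) exceeds $N$. She accepts any other entry with probability equal to its ratio divided by $N$.

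Let $\chi(X')$ be the conditional probability of (6) given $X'$, so that $\mathbb E\chi=1-o(1)$. Each trial succeeds with probability $\chi(X')/N$. The first accepted entry has law $P(\cdot\mid X')$ conditioned on (6). Thus an entry is found with probability $1-o(1)$, and its joint law with $(X,X')$ is $o(1)$-close to that of $L$.

Alice takes this entry as $L$ and draws $Y$ from its conditional law given $(L,X')$. If no entry was accepted, or if $\mathsf{HD}(X,Y)>\delta n$, she takes the first entry and sets $Y=X$.

**Meeting the memory bound.** For large $n$ the index of the entry has at most $(1-\alpha+\gamma-2\eta)n$ bits. Let $W$ be its last $\lfloor\gamma n\rfloor$ bits, or the whole index if it is shorter. The remaining prefix $F$ is either empty or has at most $(1-\alpha-\eta)n$ bits.

Except with probability $2^{-\eta n}$, the prefix takes a value whose probability given $\omega$ is at least $2^{-(1-\alpha)n}$. Conditioned on such a pair $(\omega,F)$, the string $X$ has min-entropy at least $\alpha n$. The conditional law of $(X,Y,W)$ is then a legal strategy. With $(\omega,F)$ built into the strategy, $W$ determines $Z$.

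For the exceptional pairs use any legal strategy. Averaging over $(\omega,F)$ proves the lemma. ∎

### B. Commitment

**Theorem VII.2.** *If $\alpha-\gamma<h(2\delta)$, every protocol in which Alice commits to a bit has error $\varepsilon\ge1/4-o(1)$, whatever the honest parties store.*

*Proof.* Choose $\delta_0<\delta$ with $h(2\delta_0)>\alpha-\gamma$. Apply Lemma VII.1 with $(A,B)=\pm(1-4\delta_0,1-2\delta_0)$ and $P_Z=Q^n$.

Up to distance $o(1)$, Alice now knows a uniform string $J=\mathrm{sign}(Z)$, and $Y$ differs from $J$ by independent errors of rate $\delta_0$. The pair $(J,Y)$ is $o(1)$-close to an admissible one. Alice commits honestly to 0, as though she had received $J$.

Let $P_v$ be the law of $J$ and the transcript $T$ in an honest commitment to $v$ on the pair $(J,Y)$. When that pair is the one transmitted, a dishonest Bob knows $J$. Hiding therefore gives $\|P_0-P_1\|\le\varepsilon+o(1)$.

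To open $v$, Alice draws a state from the conditional law of an honest committer to $v$ given $(J,T)$, and continues honestly. By Lemma II.6(1), her chance of success given $(J,T)$ equals that of the honest committer. Hence $p_0\ge1-\varepsilon-o(1)$ and $p_1\ge1-2\varepsilon-o(1)$. Binding forces $4\varepsilon\ge1-o(1)$. ∎

**Remark VII.3.** The bit commitment in [14, Section IV-C] is stated for the larger range $h(\delta)<\alpha-\gamma$. Its binding proof bounds Alice's ability to predict her own string, whereas Bob tests the opening against his. By Theorem VII.2, the range must be narrowed when she may place the errors after seeing $X$.

### C. Replacing a Hidden String

When $\alpha-\gamma>h(2\delta)$, Alice cannot obtain a string like $J$. We now show that, for computing a bit, a real vector with the right second moment is almost as good.

Fix $r\in(0,1]$ and a finitely supported symmetric law $Q$ on $[-1,1]$ with second moment $r^2$. Let $J$ be uniform on $\{\pm1\}^n$. Let $U$ and $Y$ be independent given $J$, with $U$ finitely valued and $Y\sim\pi_{rJ}$.

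Let $g_u$ be the multilinear polynomial that satisfies $g_u(j)=\sqrt{\Pr[U=u\mid J=j]}$ on the cube. Define

$$P^*(u,z,y)=Q^n(z)\;g_u(z/r)^2\;\pi_z(y).\tag{7}$$

The point $z/r$ may lie outside $[-1,1]^n$, but the square keeps (7) nonnegative.

**Lemma VII.4.**

1. *$P^*$ is a probability distribution, and $(U,Y)$ has its original law under $P^*$.*
2. *Let a bit $K$ and a string $T$ be generated from $(U,Y)$ by any randomized procedure. If $K$ can be computed from $(J,U,T)$ with error probability $\varepsilon$, then under $P^*$ it can be computed from $(Z,U,T)$ with error probability at most $2\varepsilon$.*

*Proof.* The law $Q$ and the uniform law on $\{\pm r\}$ have the same first three moments. So for every polynomial $F$ of degree at most 3 in each variable,

$$\mathbb E_{Z\sim Q^n}F(Z)=\mathbb E\,F(rJ).\tag{8}$$

Taking $F(z)=g_u(z/r)^2\pi_z(y)$ gives $\sum_zP^*(u,z,y)=\Pr[U=u,Y=y]$. This proves part 1.

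For part 2, let $\phi(j,u,t)$ be an optimal deterministic decoder, and fix $u$ and $t$. For $c\in\{0,1\}$ put

$$a_c(z)=\sum_y\pi_z(y)\Pr[K=c,\,T=t\mid u,y].$$

This is multilinear and nonnegative on $[-1,1]^n$. Let $g^{(c)}$ be the multilinear polynomial that equals $g_u(j)$ at the points of the cube where $\phi(j,u,t)=c$, and vanishes at the others. Then $g_u=g^{(0)}+g^{(1)}$ as polynomials.

Under $P^*$, the pair $(u,t)$ contributes the following amount to the error of the optimal decoder:

$$\begin{aligned}
&\mathbb E_{Q^n}\big[\min\{a_0(Z),a_1(Z)\}\,g_u(Z/r)^2\big]\\
&\qquad\le2\,\mathbb E_{Q^n}\big[a_0(Z)\,g^{(1)}(Z/r)^2+a_1(Z)\,g^{(0)}(Z/r)^2\big]\\
&\qquad=2\,\mathbb E\big[a_0(rJ)\,g^{(1)}(J)^2+a_1(rJ)\,g^{(0)}(J)^2\big]\\
&\qquad=2\Pr[U=u,\ T=t,\ \phi(J,U,T)\ne K].
\end{aligned}$$

The inequality uses $(x+x')^2\le2x^2+2x'^2$, and the next step is (8). Summing over $u$ and $t$ finishes the proof. ∎

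To realize $P^*$ through Lemma VII.1, its $Z$-marginal must not be much larger than $Q^n$. This is the only place where honest Alice's storage is used.

**Lemma VII.5.** *Fix $\tau\in(0,1)$. Obtain $X$ from $J$ by replacing each entry, independently with probability $\tau$, by a fresh uniform sign. Suppose that $U$ is a randomized function of $X$ with $m=o(n)$ bits. Then the $Z$-marginal of $P^*$ is $o(1)$-close to a distribution bounded by $2^{o(n)}Q^n$.*

*Proof.* Write $g_u(j)=\sum_{S\subseteq[n]}\hat g_u(S)\prod_{i\in S}j_i$. By Parseval's identity, $\sum_{u,S}\hat g_u(S)^2=1$. We first bound the average degree:

$$D:=\sum_{u,S}|S|\,\hat g_u(S)^2\le m/\tau.\tag{9}$$

Fix $i$, and let $J_{-i}$ denote the other entries of $J$. Put

$$P_\pm=\Pr[U=u\mid J_{-i},\,J_i=\pm1],\qquad\bar P=\frac{P_++P_-}2,\qquad\beta=\frac{P_+-P_-}{P_++P_-},$$

with $\beta=0$ if $\bar P=0$. Thus $\beta$ is the mean of $J_i$ given $J_{-i}$ and $U=u$. By (2),

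$$\sum_{S\ni i}\hat g_u(S)^2=\mathbb E\,\frac{(\sqrt{P_+}-\sqrt{P_-})^2}4=\mathbb E\,\frac{\bar P\,(1-\sqrt{1-\beta^2})}{2}\le\mathbb E\,\frac{\bar P\beta^2}2\le\mathbb E\big[\bar P\,C(\beta)\big].$$

Summing over $u$ and $i$ gives $D\le\sum_iI(J_i;U,J_{-i})$.

The pair $(X,J)$ is symmetric, so we may generate $J$ from the uniform string $X$. Draw independent uniform times $t_i\in[0,1]$. Keep the entries in $\mathcal R=\{i:t_i\le1-\tau\}$ and refresh the others. The chain rule, applied in order of increasing time, gives

$$m\ge I(X;U)=\sum_iI\big(X_i;\,U,X^{\{j:\,t_j<t_i\}}\ \big|\ t_1,\dots,t_n\big).$$

The event $t_i>1-\tau$ has probability $\tau$ and is independent of the other times. On this event, $\{j:t_j<t_i\}$ contains $\mathcal R_i=\mathcal R\setminus\{i\}$. So term $i$ is at least

$$\tau\,I(X_i;U,X^{\mathcal R_i}\mid\mathcal R_i)\ge\tau\,I(J_i;U,J_{-i}),$$

where the last step is data processing. This proves (9).

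Now let $g(z)$ be the vector $(g_u(z/r))_u$, with Euclidean norm $|g(z)|$. The $Z$-marginal of $P^*$ is $|g(z)|^2Q^n(z)$. We may assume $m\ge1$. Put $D'=\lceil\sqrt{mn}\rceil$, so that $D'=o(n)$ and $D/D'=o(1)$. Split $g=g_{\rm low}+g_{\rm high}$ into the terms of degree at most $D'$ and the rest.

By Cauchy–Schwarz, for every $z\in[-1,1]^n$,

$$|g_{\rm low}(z)|^2\le\Lambda:=r^{-2D'}\sum_{j\le D'}\binom nj=2^{o(n)}.$$

The monomials $\prod_{i\in S}(z_i/r)$ are orthonormal under $Q^n$, so $\mathbb E_{Q^n}|g_{\rm high}|^2\le D/D'$.

Wherever $|g|^2>4\Lambda$, we have $|g|\le2|g_{\rm high}|$. That event therefore has $P^*$-probability at most $4D/D'=o(1)$. Conditioning on its complement gives the required distribution. ∎

### D. Oblivious Transfer

**Theorem VII.6.** *If $\alpha-\gamma<\Gamma(\delta)$, every bit OT protocol in which honest Alice stores $o(n)$ bits has error $\varepsilon\ge1/36-o(1)$. Either party may be the sender. Honest Bob's storage, the number of rounds, the communication and the running time are unrestricted.*

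*Proof.* **Parameters:** Take a maximizer in (1) and shrink $p$ and $q$ slightly, so that

$$\lambda h(p)+(1-\lambda)h(q)>\alpha-\gamma,\qquad\lambda p<\delta,\qquad(1-\lambda)q(1-q)<\delta(1-\delta).$$

With a uniform sign, let

$$(A,B)=\begin{cases}\pm(1-2p,\ 1)&\text{with probability }\lambda,\\ \pm(1-2q,\ 1-2q)&\text{with probability }1-\lambda.\end{cases}$$

This pair meets the hypotheses of Lemma VII.1. The law $Q$ of $B$ has second moment

$$r^2=1-4(1-\lambda)q(1-q)>(1-2\delta)^2.$$

Choose $\tau>0$ with $(1-\tau)r>1-2\delta$.

Define the *reference transmission* as follows. The string $J$ is uniform, $X$ is obtained from $J$ as in Lemma VII.5, and independently $Y\sim\pi_{rJ}$. Then $X$ is uniform, and $Y$ differs from it by independent errors of rate $(1-(1-\tau)r)/2<\delta$. So $(X,Y)$ is $o(1)$-close to an admissible pair. We omit additive $o(1)$ terms from now on.

**Reduction to AND:** To treat both directions together, we turn the OT into a protocol for the AND of two input bits. The sender takes $s_0$ uniform and $s_1$ equal to its bit. The receiver takes $c$ equal to its bit, and at the end announces the AND of $c$ and its output. The announcement is correct except with probability $\varepsilon$.

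Consider a dishonest party that runs the honest program on input 0, in an experiment where the two program states have their reference joint law. We claim that

$$\text{it guesses the other party's uniform input with probability at most }\tfrac12+2\varepsilon.\tag{10}$$

If it is the receiver, it obtains $s_0$ except with probability $\varepsilon$, and it guesses both $s_0$ and $s_1$ with probability at most $1/2+\varepsilon$. If it is the sender, the announcement is 0 except with probability $\varepsilon$, and the rest of its view lets it guess $c$ with probability at most $1/2+\varepsilon/2$. Both cases give (10).

**The string $J$ reveals Bob's input:** Let $P_{ab}$ be the law of $(J,T)$ in the reference transmission, where $a$ and $b$ are the inputs of Alice and Bob and $T$ is the transcript.

A dishonest Bob knows $(X,Y)$ and can draw $J$ from its conditional law. By (10), $\|P_{00}-P_{10}\|\le4\varepsilon$.

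The announcement gives $\|P_{00}-P_{11}\|\ge1-2\varepsilon$. The two states are independent given $J$, so Lemma II.6 gives $\|P_{01}-P_{10}\|\ge1-2\sqrt\varepsilon$. Hence

$$\|P_{00}-P_{01}\|\ge1-2\sqrt\varepsilon-4\varepsilon.$$

Thus, when $a=0$ and $b$ is uniform, $b$ can be computed from $(J,T)$ with error probability at most $\sqrt\varepsilon+2\varepsilon$.

**Alice's attack:** Form $P^*$ from honest Alice's storage map. By Lemmas VII.5 and VII.1, a dishonest Alice can obtain $Z$ so that $(Z,Y)$ has its law under $P^*$. After the transmission phase she draws $U$ from $P^*(u\mid Z)$. By (7), $U$ and $Y$ are independent given $Z$ under $P^*$, so $(U,Z,Y)$ has law $P^*$.

She runs the honest program from state $U$ on input 0. By Lemma VII.4(1), the two program states have their reference joint law, so (10) applies to her.

Bob's input and the transcript are generated from $(U,Y)$ exactly as in the reference transmission. By Lemma VII.4(2), Alice computes $b$ from $(Z,U,T)$ with error probability at most $2\sqrt\varepsilon+4\varepsilon$. Comparing with (10),

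$$2\sqrt\varepsilon+6\varepsilon\ge\tfrac12-o(1),$$

which gives $\varepsilon\ge1/36-o(1)$. ∎

**Remark VII.7.** Bob's attack needs only $J$, since he can simulate his own copy from it. Run the proof of Lemma VII.1 for Bob, with $A=B=\pm(1-\tau)$ and $Z$ i.i.d. The three strings $X,X',Y$ of that proof can then be taken equal. Bob obtains $J$ from $\gamma_Bn$ stored bits whenever $\gamma_B>0$ and $\alpha-\gamma_B<h(\tau/2)$. So the separation persists when both parties are memory bounded, provided that $\gamma_B<\alpha$ is close enough to $\alpha$.

## VIII. Discussion

Let $\mu<1/2$ satisfy $h(\mu)=\alpha-\gamma$. Solving (3) shows that, in the setting of Theorem I.1, commitment is possible and OT is not whenever

$$\frac{2-\mu-\sqrt{4-8\mu+5\mu^2}}2<\delta<\frac\mu2.$$

The table gives these intervals, rounded inward. The full interval, determined by $\Gamma$, may begin earlier.

| $\alpha-\gamma$ | Noise levels with commitment but no OT |
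|---|---|
| 0.50 | 0.0534 to 0.0550 |
| 0.75 | 0.101 to 0.107 |
| 0.90 | 0.141 to 0.158 |
| 0.99 | 0.179 to 0.220 |

For a uniform source with $\delta=0.2$, commitment is secure against an Alice who stores $0.029n$ bits. At the same noise level, OT with sublinear honest storage fails for every $\gamma>0$.

The proofs confirm the explanation proposed in [14]. Lemma VII.4 transfers the ability to compute a bit that has one correct value, and this is enough to break OT. A valid opening is any one of many strings close to Bob's, and the lemma gives Alice no way to find one. Theorem V.1 shows that in fact she cannot.

The separation relies on the memory-bounded party being able to alter the honest party's string. We claim no separation when the bound is on Bob alone, since his errors affect only his own copy.

## IX. Conclusion

We determined the thresholds for commitment by Alice and for OT in the bounded storage model with errors, when the memory bound is on Alice and her honest storage is sublinear. The thresholds differ for every $0<\delta<1/4$, as Dowsley, Lacerda and Nascimento's conjecture anticipated.

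Three questions are not addressed here:

- What happens exactly at the thresholds?
- Does linear honest storage make OT possible when $\alpha-\gamma<\Gamma(\delta)$?
- For which pairs of memory bounds on the two parties does the separation hold, beyond those in Remark VII.7?
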